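# Distributionally Robust Learning with Lipschitz Losses: A Dimension-Free Method and a Matching Lower Bound for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a Goldstein $(\delta,\varepsilon)$-stationary point of a distributionally robust objective on $\mathbb R^n$. The loss is Lipschitz, with bounded spread over the data, and the initial optimality gap is bounded. No smoothness or weak convexity is assumed. The ambiguity set has bounded density ratios and is either law invariant or generated by $M$ known reweightings. We give a randomized method that uses $\tilde O(\delta^{-1}\varepsilon^{-3})$ stochastic subgradients and $\tilde O(\delta^{-2}\varepsilon^{-7})$ loss values. These bounds are independent of $n$ and logarithmic in $M$. We then prove that the total cost is optimal, up to logarithms, for the second class of ambiguity sets. When $\varepsilon^{a}\le\delta\le1/10$ for a fixed $a$, every randomized algorithm needs $\tilde\Omega(\delta^{-2}\varepsilon^{-7})$ queries on some problem of polynomial dimension with polynomially many groups, each containing half of the population. Without robustness, the optimal order is $\delta^{-1}\varepsilon^{-3}$.

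## 1. Introduction

Population risk minimization chooses a predictor $x\in\mathbb R^n$ by minimizing $\mathbb E_{D\sim\mathbb P}[\ell(x,D)]$, where the law $\mathbb P$ of the data is accessible only through samples. To protect the predictor against a change of this law, one solves instead
$$
\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\sup_{\mathbb Q\in\mathcal M(\mathbb P)}\mathbb E_{D\sim\mathbb Q}[\ell(x,D)],\tag{1}
$$
for an ambiguity set $\mathcal M(\mathbb P)$.

Gürbüzbalaban, Ruszczyński and Zhu (2020) treated the ambiguity set of the mean–semideviation risk measure. They allowed losses with both upward and downward cusps, such as those of ReLU networks. Their method tracks an inner expectation and uses at most two subgradients per iteration. Their analysis is asymptotic, so it leaves open how much robustness adds to the *total* cost of learning with such losses.

For Lipschitz objectives, the standard finite-time criterion is that of Goldstein (1977). With $\partial$ denoting the Clarke subdifferential, a point $x$ is *$(\delta,\varepsilon)$-stationary* if
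$$
\operatorname{dist}\big(0,\partial_\delta F(x)\big)\le\varepsilon,\qquad \partial_\delta F(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y).\tag{2}
$$
For a single expectation, Zhang et al. (2020) obtained dimension-free bounds. Cutkosky, Mehta and Orabona (2023) found the optimal order $\delta^{-1}\varepsilon^{-3}$; see also Kornowski (2026). These methods need unbiased subgradients, which are generally unavailable in (1).

Existing rates for robust and compositional problems mostly rely on additional regularity. For mean–semideviation with weakly convex losses, Zhu, Gürbüzbalaban and Ruszczyński (2023) reduce the norm of the gradient of the Moreau envelope to $\varepsilon$ with $O(\varepsilon^{-6})$ samples. Chen et al. (2025) obtain rates of order $\varepsilon^{-5}$, for related criteria, with smooth or weakly convex inner functions. Weak convexity rules out downward cusps. Yao, Lin and Yang (2024) allow a non-convex outer function, but assume a smooth inner map and weaken (2). Liu, Luo and Low (2024) reach (2) for general Lipschitz compositions, at a cost that grows polynomially with $n$.

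**Modeling the ambiguity set.** We fix a constant $B\ge1$ and consider two classes.

A *finitely generated* set is specified by densities $0\le\mu_j(D)\le B$ with $\mathbb E\mu_j=1$. It gives
$$
F(x)=\max_{1\le j\le M}\mathbb E[\mu_j(D)\ell(x,D)].\tag{3}
$$
An example is the worst average loss over $M$ possibly overlapping groups, each of probability at least $1/B$.

A *law invariant* set is specified, as in Kusuoka (2001), by a known family $\mathcal N$ of probability measures on $(0,1]$ with $\int\beta^{-1}\nu(d\beta)\le B$. It gives
$$
F(x)=\sup_{\nu\in\mathcal N}\int\inf_{c\in\mathbb R}\Big\{c+\tfrac1\beta\,\mathbb E(\ell(x,D)-c)_+\Big\}\,\nu(d\beta).\tag{4}
$$
Mean–semideviation with parameter $\varkappa\in[0,1]$ has this form with $B=2$. Its measures put mass $\varkappa\beta$ at a point $\beta\in(0,1]$ and the remaining mass at $1$.

**Contributions.** Our standing assumptions, stated in Section 2, are Lipschitz continuity, bounded spread of the loss over the data, and a bounded initial gap.

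1. For both classes, a $(\delta,\varepsilon)$-stationary point of $F$ can be found with $\tilde O(\delta^{-1}\varepsilon^{-3})$ subgradients and $\tilde O(\delta^{-2}\varepsilon^{-7})$ loss values (Theorem 4).
2. For class (3), $\tilde\Omega(\delta^{-2}\varepsilon^{-7})$ queries are necessary when $\varepsilon^a\le\delta\le1/10$ and both $n$ and $M$ are polynomially large (Theorem 8). This holds for all randomized algorithms, including those that reuse samples.

The number of subgradients can therefore be kept at its non-robust order, but the worst-case total cost rises by the factor $\delta^{-1}\varepsilon^{-4}$. The lack of weak convexity matters. At $\delta=\varepsilon$, the complexity of class (3) is $\tilde\Theta(\varepsilon^{-9})$, whereas $\tilde O(\varepsilon^{-6})$ queries suffice for $1$-weakly convex losses (Proposition 5).

The lower bound is a worst-case statement over class (3). We do not claim that the upper bound is sharp for mean–semideviation or for other particular sets in class (4).

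The method uses sampled subgradients only to build a subspace of dimension $\tilde O(\varepsilon^{-2})$, and differentiates $F$ within that subspace by means of function values. Several of its other ingredients are borrowed:

- sampling along a trial segment (Zhang et al., 2020);
- learning the direction online (Cutkosky et al., 2023);
- the symmetric two-point estimator (Shamir, 2017; Kornowski and Shamir, 2024);
- multilevel Monte Carlo, used in robust optimization by Levy et al. (2020);
- tracking by differences (Fang et al., 2018), arranged in a binary tree as in Dwork et al. (2010).

The lower bound uses random embeddings and sequential disclosure of coordinates, as in Carmon et al. (2020) and Arjevani et al. (2023). Concealing a direction by a small perturbation is also central to Kornowski and Shamir (2022). The new components are a slope concealed in the identity of the worst group, and a recursion that removes the stationary points around that slope.

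## 2. The subspace descent method

We assume that $\ell$ is measurable and that the following conditions hold. Other constants can be absorbed by rescaling.

- **(A1)** For every $D$, the function $\ell(\cdot,D)$ is $1$-Lipschitz on $\mathbb R^n$.
- **(A2)** We have $|\ell(x,D)-\ell(x,D')|\le1$ for all $x,D,D'$, and $F(x^0)-\inf F\le1$.
- **(A3)** The objective has the form (3) or (4).

In particular, $F$ is $1$-Lipschitz. A *query* specifies a point $x$ and one member $D$ of an i.i.d. sequence of samples. It returns $\ell(x,D)$ and, on request, a Clarke subgradient. In case (3), the weights $\mu_j(D)$ are observable. We count queries only. Throughout, $\delta,\varepsilon\in(0,1/2]$. The notation $\tilde O$ hides constants depending on $B$ and logarithmic factors in $1/(\delta\varepsilon)$ and $M$, where $M=1$ in case (4).

Both classes can be written as $F(x)=f(h(x))$. In case (3), take $h_j(x)=\mathbb E[\mu_j\ell(x,D)]$ and $f(u)=\max_ju_j$. In case (4), take
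$$
h_c(x)=B\,\mathbb E(\ell(x,D)-c)_+,\qquad f(u)=\sup_{\nu\in\mathcal N}\int\inf_c\Big\{c+\frac{u_c}{B\beta}\Big\}\nu(d\beta).
$$
In both cases,
$$
|f(u)-f(u')|\le\|u-u'\|_\infty,\qquad \|h(x)-h(x')\|_\infty\le B\,\mathbb E|\ell(x,D)-\ell(x',D)|.\tag{5}
$$
An *$\eta$-estimate* of $h(x)$, or of $h(x')-h(x)$, is an estimate computed from fresh samples with target error $\eta$ in the supremum norm. Lemma 1 gives the sample sizes.

With sufficiently large constants $C_1$ and $C_2$, set
$$
J=\lceil\log_2(C_1/\varepsilon)\rceil,\quad k=\lceil C_2J\varepsilon^{-2}\rceil,\quad \sigma=\frac{\delta\varepsilon}{100\sqrt k},\quad \tau=2^{-J}\sigma,\quad \gamma=\frac1{\sqrt{Jk}}.
$$

**Tracking.** The iterates $x^t$ move by at most $\varsigma=\delta/2$ per step. We maintain approximations $u^t$ of $h(x^t)$. For $t\ge1$, let $2^l$ be the largest power of two dividing $t$. If $t=0$ or $2^l\varsigma\ge1$, estimate $h(x^t)$ directly. Otherwise, add an estimate of $h(x^t)-h(x^{t-2^l})$ to $u^{t-2^l}$. All these estimates have target error $\tau/(2+\log_2(1/\varsigma))$.

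**A trial at $(x,u)$.** Start with $U_1=\{0\}$ and $w^1=0$. For $i=1,\dots,k$, let $P_i$ be the orthogonal projector onto $U_i$ and perform the following operations.

1. Draw $s$ uniformly from $[0,1]$ and $e$ uniformly from the ball of radius $\sigma$ in $\mathbb R^n$. Set $y=x-\frac\delta2sw^i+e$. Draw $\xi_1,\dots,\xi_k\sim N(0,P_i)$. All draws are independent.
2. For $\eta\ge\tau$, define $\hat F_\eta(y\pm\sigma\xi_l)$ by applying $f$ to the sum of three terms: $u$, an $\eta$-estimate of $h(y)-h(x)$, and an $\eta$-estimate of $h(y\pm\sigma\xi_l)-h(y)$. The middle term is shared by all $2k$ points. With $\eta=2^{-j}\sigma$, put
$$
G_j=\frac1{2k\sigma}\sum_{l=1}^k\big(\hat F_\eta(y+\sigma\xi_l)-\hat F_\eta(y-\sigma\xi_l)\big)\xi_l .
$$
Draw independent $b_j\sim\operatorname{Bernoulli}(4^{-j})$ and set
$$
g^i=G_0+\sum_{j=1}^J4^jb_j(G_j-G_{j-1}).
$$
Only the vectors $G_j$ needed in this sum are computed.
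3. Let $w^{i+1}$ be the projection of $w^i+\gamma g^i$ onto the unit ball.
4. Obtain $a^i\in\partial_x\ell(y+\sigma\xi_1,D)$ with a fresh sample, and set $U_{i+1}=U_i+\mathbb Ra^i$.

Note that $w^i\in U_i$ for all $i$.

At the end of the trial, estimate each decrease $\Delta_i=F(x)-F(x-\frac\delta2w^i)$ by $f(u)-f(u+\hat d_i)$, where $\hat d_i$ is a $(\delta\varepsilon/32)$-estimate of $h(x-\frac\delta2w^i)-h(x)$. The trial *succeeds* if some estimated decrease is at least $3\delta\varepsilon/16$.

**The method.** Let $K=\lceil8/(\delta\varepsilon)\rceil$. At $(x^t,u^t)$, run up to $\lceil\log_2(40(K+1))\rceil$ trials. At the first success, take the corresponding point $x^t-\frac\delta2w^i$ as $x^{t+1}$. If all trials fail, or if $t>K$, return $x^t$.

## 3. Convergence analysis

We first bound the cost of the estimates.

**Lemma 1.** *Let $\eta,p\in(0,1/2)$. With failure probability at most $p$, an $\eta$-estimate of $h(x)$ requires $O(\eta^{-2}\log\frac M{\eta p})$ loss values. An $\eta$-estimate of $h(x')-h(x)$ requires $O\big((1+\|x'-x\|^2\eta^{-2})\log\frac M{\eta p}\big)$ loss values.*

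*Proof.* Use sample averages, with the same sample at both points of a difference. By (A1), each coordinate of a sampled difference is bounded by $B\|x'-x\|$.

For a direct estimate in case (3), draw one sample $D_0$ and average $\ell(x,D_0)+\mu_j(D)(\ell(x,D)-\ell(x,D_0))$. By (A2), these summands have range at most $2B$. In case (4), the summands $B(\ell(x,D)-c)_+$ have range at most $B$.

Hoeffding's inequality and a union bound settle case (3). In case (4), the sampling error of $h_c(x)$ is $2B$-Lipschitz in $c$. It is constant on each side of a unit interval containing the range of $\ell(x,\cdot)$. A union bound over $O(B/\eta)$ values of $c$ therefore suffices, both for direct estimates and for differences. ∎

The method uses at most $\operatorname{poly}(1/(\delta\varepsilon))$ estimates. Choose $p$ so that, with probability at least $39/40$, all meet their targets. We analyze the *corrected run*, in which any estimate that misses its target is replaced by the exact quantity. It coincides with the actual run with probability at least $39/40$.

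**Lemma 2.** *In the corrected run, $\|u^t-h(x^t)\|_\infty\le\tau$. Tracking $K$ steps of length at most $\varsigma$ costs $\tilde O(K+(1+K\varsigma)\tau^{-2})$ loss values.*

*Proof.* Passing from $t$ to $t-2^l$ either reaches $0$ or increases $l$. Hence $u^t$ is a sum of at most $2+\log_2(1/\varsigma)$ estimates.

There are at most $1+K\varsigma$ direct estimates. For each $l$ with $2^l\varsigma<1$, there are at most $K2^{-l}$ differences, each costing $\tilde O(1+4^l\varsigma^2\tau^{-2})$. Summing over $l$ gives the bound. ∎

Within a trial, let $\mathbb E_i$ denote expectation conditional on the history before iteration $i$. The point $y+\sigma\xi_1$ has a density, so
$$
\bar g^i=\mathbb E_i\nabla F(y+\sigma\xi_1)
$$
is well defined. Below, $C$ denotes absolute constants.

**Lemma 3.** *In the corrected run,*
$$
\|\mathbb E_ig^i-P_i\bar g^i\|\le C2^{-J},\qquad \mathbb E_i\|g^i\|^2\le CJ.
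$$
*The expected number of loss values needed for $g^i$ is $\tilde O(\varepsilon^{-4})$.*

*Proof.* Let $G$ be the counterpart of $G_j$ formed with exact values of $F$. Gaussian integration by parts gives $\mathbb E_iG=P_i\bar g^i$.

Given $y$, the variable $Z=(F(y+\sigma\xi)-F(y-\sigma\xi))/(2\sigma)$ is an odd, $1$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb EZ^4\le C$. Since $\dim U_i\le k$, the Cauchy–Schwarz inequality gives $\mathbb E[Z^2\|\xi\|^2]\le Ck$. Also $\|\mathbb E[Z\xi]\|\le1$. As $G$ averages $k$ conditionally independent copies of $Z\xi$, we obtain $\mathbb E_i\|G\|^2\le C$.

By (5), each value $\hat F_\eta$ has error at most $3\eta$. Let $\Xi$ be the matrix with columns $\xi_l$. Then
$$
\|G_j-G\|\le3\cdot2^{-j}\,\|\Xi\|_{\rm op}/\sqrt k .
$$
The standard Gaussian matrix bound $\mathbb E\|\Xi\|_{\rm op}^2\le Ck$ yields $\mathbb E_i\|G_j-G\|^2\le C4^{-j}$.

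For the analysis, suppose that all $G_j$ are computed. Conditional on them, $g^i$ has mean $G_J$ and variance at most $\sum_j4^j\|G_j-G_{j-1}\|^2$. Both inequalities follow.

By Lemma 1, the expected cost of $G_j$ is $\tilde O(4^j(\delta^2/\sigma^2+k^2))=\tilde O(4^j\varepsilon^{-4})$. It is computed with probability at most $2\cdot4^{-j}$. ∎

**Theorem 4.** *Under (A1)–(A3), with probability at least $9/10$, the method returns a $(\delta,\varepsilon)$-stationary point of $F$ after $\tilde O(\delta^{-1}\varepsilon^{-3})$ subgradient evaluations and $\tilde O(\delta^{-2}\varepsilon^{-7})$ loss evaluations.*

*Proof.* We work with the corrected run. Consider a trial at a point $x$ that is not $(\delta,\varepsilon)$-stationary. By separation, there is a unit vector $v$ such that $\langle g,v\rangle>\varepsilon$ for all $g\in\partial_\delta F(x)$.

*Step 1: The Subspace Captures the Slope.* The point $y+\sigma\xi_1$ lies within distance $\delta$ of $x$ unless $\sigma\|\xi_1\|>\delta/4$. By Markov's inequality,
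$$
\langle\bar g^i,v\rangle\ge\varepsilon-32k\sigma^2/\delta^2\ge0.99\,\varepsilon .
$$

At almost every point $z$, the function $F$ is differentiable, and so is $\ell(\cdot,D)$ for almost every $D$. At such a point, (5) and dominated convergence give
$$
|\langle\nabla F(z),q\rangle|\le B\,\mathbb E|\langle\nabla\ell(z,D),q\rangle|\qquad\text{for all }q\in\mathbb R^n.
$$
Take $q=(I-P_i)v$ and put $c_i=\mathbb E_i|\langle a^i,(I-P_i)v\rangle|$. We obtain
$$
\langle P_i\bar g^i,v\rangle\ge0.99\,\varepsilon-Bc_i.\tag{6}
$$

Since $\|a^i\|\le1$, adjoining $a^i$ to the subspace gives
$$
\|P_{i+1}v\|^2-\|P_iv\|^2\ge\langle a^i,(I-P_i)v\rangle^2 .
$$
The left sides sum to at most $1$. Therefore $\mathbb E\sum_ic_i\le\sqrt k$.

*Step 2: A Trial Finds Descent.* Integration over $s$ and the Lipschitz property give
$$
\tfrac\delta2\langle\bar g^i,w^i\rangle=\mathbb E_i\big[F(x+e+\sigma\xi_1)-F(x-\tfrac\delta2w^i+e+\sigma\xi_1)\big]\le\Delta_i+4\sigma\sqrt k.\tag{7}
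$$

Nonexpansiveness of the projection gives $\sum_i\langle g^i,v-w^i\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_i\|g^i\|^2$. Thus $\sum_i\langle\mathbb E_ig^i,v-w^i\rangle\le R$, where
$$
R=\frac1{2\gamma}+\frac\gamma2\sum_i\|g^i\|^2+\Big|\sum_i\langle g^i-\mathbb E_ig^i,v-w^i\rangle\Big|.
$$
The last sum is a martingale, so Lemma 3 yields $\mathbb ER\le C\sqrt{Jk}$.

Choose $C_1$ so that the bias in Lemma 3 is at most $\varepsilon/100$. Combining (6), (7) and $w^i\in U_i$, we get
$$
\frac2{\delta k}\sum_i\Delta_i\ge0.89\,\varepsilon-\frac1k\Big(R+B\sum_ic_i\Big).
$$
The subtracted variable is nonnegative, and its mean is at most $0.19\,\varepsilon$ when $C_2$ is large. With probability at least $1/2$, some $\Delta_i$ is therefore at least $\delta\varepsilon/4$.

Each decrease is estimated with error at most $2\tau+\delta\varepsilon/32\le\delta\varepsilon/16$. Hence the trial succeeds with probability at least $1/2$.

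*Step 3: Termination and Cost.* Every successful trial, at any point, lowers $F$ by at least $\delta\varepsilon/8$. By (A2), there are at most $K$ successes. By Step 2, the probability of stopping at a non-stationary point is at most $1/40$.

There are $\tilde O(\delta^{-1}\varepsilon^{-1})$ trials. Each uses $k$ subgradients. By Lemmas 1 and 3, each uses $\tilde O(\varepsilon^{-6})$ loss values in expectation, including the final tests. Since $\tau^{-1}=\tilde O(\delta^{-1}\varepsilon^{-3})$ and $K\varsigma=O(1/\varepsilon)$, tracking costs $\tilde O(\delta^{-2}\varepsilon^{-7})$.

The total cost exceeds twenty times its expectation with probability at most $1/20$. Adding the probability $1/40$ that the actual and corrected runs differ completes the proof. ∎

For comparison, we record what the argument of Davis and Drusvyatskiy (2019) gives under weak convexity. This is the counterpart for class (3) of the rate of Zhu et al. (2023).

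**Proposition 5.** *Assume (A1), (A2) and (3), and suppose that every $\ell(\cdot,D)+\frac12\|\cdot\|^2$ is convex. Then $\tilde O(\varepsilon^{-6})$ queries suffice to find an $(\varepsilon,\varepsilon)$-stationary point with probability at least $9/10$.*

*Proof.* Take $\gamma=\tau=c\varepsilon^2$ and $K=\lceil\gamma^{-2}\rceil$, with a small constant $c>0$. Track $h$ to accuracy $\tau$ with $\varsigma=\gamma B$. Let $j$ maximize $u^t_j$, and set $x^{t+1}=x^t-\gamma\mu_j(D)a$, where $a\in\partial_x\ell(x^t,D)$ and $D$ is fresh. In the corrected run, the conditional mean $\bar a$ of $\mu_j(D)a$ satisfies
$$
F(z)\ge F(x^t)-2\tau+\langle\bar a,z-x^t\rangle-\tfrac12\|z-x^t\|^2\qquad\text{for all }z.
$$

Let $\hat x^t$ minimize $F(z)+\|z-x^t\|^2$, and denote the minimum by $\Psi_t$. Strong convexity gives $F(x^t)-F(\hat x^t)\ge\frac32\|x^t-\hat x^t\|^2$. Using $\hat x^t$ as a candidate at time $t+1$, we obtain
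$$
\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-2\gamma\,\mathbb E\|x^t-\hat x^t\|^2+4\gamma\tau+\gamma^2B^2 .
$$
For a uniformly chosen $t<K$, it follows that $\mathbb E\|x^t-\hat x^t\|^2=O(c\varepsilon^2)$. Since $2(x^t-\hat x^t)\in\partial F(\hat x^t)$, Markov's inequality gives stationarity. Lemma 2 gives the cost. ∎

## 4. A matching lower bound

We construct a problem with about $1/\varepsilon$ stages. To leave a stage, an algorithm must in effect identify a group whose risk exceeds the others by about $\delta\varepsilon^3$. This takes about $\delta^{-2}\varepsilon^{-6}$ queries.

The identity of that group determines a slope of order $\varepsilon$ inside a *gate*, a ball of radius about $\delta\varepsilon$ and dimension about $\varepsilon^{-2}$. The main difficulty is that (2) examines a much larger ball, so a slope is also needed outside the gates. A binary tree of gates supplies it. Traversing the tree takes time exponential in its depth, although its contribution to the objective is only linear in the depth.

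Fix $a\ge1$ and $\alpha\in(0,1]$, and let $\varepsilon^a\le\delta\le1/10$. Asymptotic notation refers to $\varepsilon\to0$, uniformly in $\delta$. The parameters of Sections 2 and 3 are no longer in use. Set
$$
\begin{gathered}
L=\lceil\log_2(\delta^{-2}\varepsilon^{-7})\rceil,\qquad N=2^L-1,\qquad M=2^{4L},\\
\lambda=\varepsilon L,\qquad\Lambda=\lambda L^3,\qquad T=\lfloor1/(5\Lambda)\rfloor,\\
k=\lfloor\lambda^{-2}L^{-3}\rfloor,\qquad m=\lfloor k/L^2\rfloor,\\
r=\delta\lambda L^4,\qquad\sigma=8r/\sqrt m,\qquad\tau=3\lambda L\sigma .
\end{gathered}
$$
Then $\lambda L^c\to0$ for every fixed $c$, and
$$
\sigma\asymp\delta\lambda^2L^{13/2},\qquad \delta L\sigma/r^2\asymp L^{-1/2},\qquad T\tau^{-2}\asymp\delta^{-2}\varepsilon^{-7}L^{-25}.\tag{8}
$$

Write $[\![b]\!]=\min\{1,b_+\}$, and let $\operatorname{clip}_c$ be the projection onto $[-c,c]$. All functions constructed below are Lipschitz and semialgebraic. They have one-sided directional derivatives, denoted by primes, and these obey the chain rule.

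### 4.1 Gates

We use the restricted isometry theorem for random sign matrices (Baraniuk et al., 2008). If $k\ge Cm\log M$, with an absolute constant $C$, there are vectors $v_1,\dots,v_M\in\{\pm k^{-1/2}\}^k$ such that the Gram matrix of any at most $m$ of them is within $1/4$ of the identity in operator norm. Our parameters satisfy this condition for small $\varepsilon$. We fix such vectors.

Let $q$ be the projection onto the ball of radius $3r$ in $\mathbb R^k$. Let $\Pi(g)$ be the projection of $q(g)$ onto the polyhedron
$$
\{w:\ |\langle v_j,w\rangle|\le\sigma\ \text{ for all }j\}.
$$
Then $\Pi$ is $1$-Lipschitz and $\|\Pi(g)\|\le3r$. We say that $g$ *exposes* $j$ if
$$
\max\{|\langle v_j,q(g)\rangle|,\ |\langle v_j,\Pi(g)\rangle|\}\ge\sigma/2 .
$$
For a distinguished vector $v=v_j$, define
$$
\begin{aligned}
e(g)&=\Big[\!\Big[\tfrac2\sigma\max\{|\langle v,q(g)\rangle|,|\langle v,\Pi(g)\rangle|\}-1\Big]\!\Big],\\
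s(g)&=\Big[\!\Big[\tfrac1r\big\|g-\langle v,g\rangle v+\operatorname{clip}_\sigma(\langle v,g\rangle)v\big\|-1\Big]\!\Big].
\end{aligned}
$$

**Lemma 6.**

1. *Every $g$ exposes fewer than $2m$ indices.*
2. *The function $s$ is $1/r$-Lipschitz, vanishes for $\|g\|\le r$, and satisfies $|s'(g;v)|\le\sigma/r^2$.*
3. *If $e(g)<1$, then $s=[\![\|\cdot\|/r-1]\!]$ near $g$, and $\langle v,\Pi'(g;v)\rangle\ge0$. If also $\|g\|<3r$, then $\langle v,\Pi'(g;v)\rangle\ge1/2$.*

*Proof.* (1) Suppose that $\|w\|\le3r$ and $|\langle v_j,w\rangle|\ge\sigma/2$ for $m$ indices. Then $16r^2=m\sigma^2/4\le\frac54\cdot9r^2$, which is false. Apply this to $w=q(g)$ and to $w=\Pi(g)$.

(2) The vector inside the norm is the projection of $g$ onto the slab $|\langle v,\cdot\rangle|\le\sigma$. This gives the first two claims. Where its norm is at least $r$, the derivative of the norm along $v$ has magnitude at most $\sigma/r$.

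(3) The condition $e(g)<1$ is open and implies $|\langle v,q(g)\rangle|<\sigma$. If $\|g\|\le3r$, the clipping has no effect. If $\|g\|\ge3r$, then $|\langle v,g\rangle|/\|g\|<\sigma/(3r)=o(1)$, so $s(g)=1$. This proves the formula for $s$.

The vector $\dot q=q'(g;v)$ is either $v$ or a positive multiple of the component of $v$ orthogonal to $g$. The second case requires $\|g\|\ge3r$. In both cases $\langle v,\dot q\rangle\ge0.9\|\dot q\|$.

Let $H$ be the span of the constraint normals active at $\Pi(g)$. There are fewer than $m$ of them, by the proof of (1), and $v$ is not among them. The Gram matrix condition gives $|\langle v,w\rangle|\le0.3\|w\|$ for $w\in H$.

For $g'$ near $g$, we have $q(g')-\Pi(g')\in H$. The identity minus a convex projection is nonexpansive. Hence $\dot q-\Pi'(g;v)$ lies in $H$ and has norm at most $\|\dot q\|$. It follows that $\langle v,\Pi'(g;v)\rangle\ge0.6\|\dot q\|$, which proves both remaining claims. ∎

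### 4.2 The loss

Stage $t\in\{1,\dots,T\}$ has a secret index $j_t\in\{1,\dots,M\}$, an *exit* coordinate $z_t\in\mathbb R$, and a complete binary tree with $L$ levels. The nodes are numbered $1,\dots,N$ in symmetric order: left subtree, node, right subtree. Node $p$ carries a *link* $y_{t,p}\in\mathbb R$ and a *gate* $g_{t,p}\in\mathbb R^k$. Altogether, $w=(z,y,g)$ has $n_1=T(1+N(k+1))$ coordinates.

Within one stage we omit $t$ and use the functions $e$ and $s$ associated with $v=v_{j_t}$.

**Opening coordinates.** Let $\mathcal R(p)$ be the right subtree of $p$. Put $E_1=1$ and
$$
\begin{aligned}
E_p&=\max\Big\{[\![y_{p-1}/\delta-1]\!],\ \max_{p'\in\mathcal R(p)}\big[\!\big[\max\{4|y_{p'}|/\delta,\ 2\|g_{p'}\|/r\}-1\big]\!\big]\Big\},\quad p\ge2,\\
E_{\rm exit}&=\max\Big\{[\![y_N/\delta-1]\!],\ \max_pe(g_p)\Big\},
\end{aligned}
$$
where an empty maximum is zero. With $\nu=\varepsilon^2\sigma/n_1$, define
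$$
\tilde y_p=y_p-(1-E_p)\operatorname{clip}_\nu(y_p),\qquad \tilde z=z-(1-E_{\rm exit})\operatorname{clip}_\nu(z).
$$
A link or exit is *open* at a point if its absolute value exceeds $\nu$ or its function $E$ equals $1$.

Every $E$ is $2/\sigma$-Lipschitz. Therefore, for a link or exit $\xi$ and a direction $d$,
$$
\tilde\xi'(w;d)=\vartheta\,d_\xi+O(\varepsilon^2\|d\|/n_1),\qquad \vartheta\in[0,1],\tag{9}
$$
and $\vartheta=1$ when $\xi$ is open.

**The tree.** Put
$$
\theta_p=[\![y_p/\delta-6]\!],\qquad A_p=\big(15\delta\,s(g_p)-\delta-\max\{\tilde y_p,-8\delta\}\big)_+\in[0,22\delta].
$$
With value zero on empty subtrees, define
$$
\Phi_p=A_p+\max\{(1-\theta_p)\Phi_{{\rm left}(p)},\ \Phi_{{\rm right}(p)}\},\tag{10}
$$
and let $\Phi$ be the value at the root. Each $\Phi_p$ lies in $[0,22\delta L]$. It is nondecreasing in the variables $A$ and nonincreasing in the variables $\theta$. By induction, increments satisfy
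$$
|\Delta\Phi_p|\le L\|\Delta A\|_\infty+22\delta L^2\|\Delta\theta\|_\infty.\tag{11}
$$

Let $\pi_p$ be the probability that a walk from the root visits $p$, if it turns right at each node $p'$ with probability $\theta_{p'}$. Then $\sum_p\pi_p=L$. Coupling two such walks gives $\sum_p|\Delta\pi_p|\le2L^2\|\Delta y\|_\infty/\delta$. Set
$$
Y=\sum_p\pi_p\Pi(g_p),\qquad\text{so that}\qquad|\langle v_j,Y\rangle|\le L\sigma\quad\text{for all }j.\tag{12}
$$
We write $\Phi^t$ and $Y^t$ for these quantities in stage $t$.

**Joining the stages.** Let $b_t=[\![2-z_t]\!]$, $S_t=\min\{1,\sum_{l\le t}b_l^2\}$, and $\omega_t=S_t-S_{t-1}$, with $S_0=0$. The weights $\omega_t$ are nonnegative and sum to at most $1$. For any constants $\beta_t$,
$$
z\mapsto\sum_t\omega_t\beta_t\quad\text{is }\ 4\max_t|\beta_t|\text{-Lipschitz}.\tag{13}
$$
To see this, let $t^*$ be the first index with $\sum_{l\le t^*}b_l^2>1$. If there is none, take $t^*=T+1$ and $\beta_{T+1}=0$. The sum in (13) equals $\beta_{t^*}+\sum_{l<t^*}b_l^2(\beta_l-\beta_{t^*})$. Its gradient in $b$ has norm at most $4\max_t|\beta_t|$.

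**Data and groups.** A sample is $D=(u,\zeta_1,\dots,\zeta_T)$. The vector $u$ is uniform on the $2k$ signed coordinate vectors of length $\sqrt k$ in $\mathbb R^k$. Thus $\mathbb Eu=0$, $\mathbb Euu^\top=I$, and $\langle v_j,u\rangle=\pm1$. Given $u$, the variables $\zeta_t\in\{\pm1/10\}$ are independent, with means $\tau\langle v_{j_t},u\rangle/\alpha$.

Define $\mu_j(D)=1+\alpha\langle v_j,u\rangle$ and
$$
\begin{aligned}
\ell_0(w,D)&=\Gamma(w)+\sum_t\omega_t\Big(\lambda\Phi^t-\frac\lambda\alpha\langle u,Y^t\rangle+\zeta_t\Big),\\
\Gamma(w)&=-\Lambda\sum_t\min\{\tilde z_t,4\}+\Lambda\|(-y-\delta)_+\|.
\end{aligned}
$$
The last norm is Euclidean and runs over all links of all stages. The corresponding objective (3) is
$$
F_0(w)=\Gamma(w)+\max_j\sum_t\omega_t\big(\lambda\Phi^t-\lambda\langle v_j,Y^t\rangle+\tau\langle v_j,v_{j_t}\rangle\big).\tag{14}
$$

We record the relevant bounds.

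- By (9), $\Gamma$ has Lipschitz constant $O(\Lambda\sqrt T)=o(1)$.
- By (11), $\lambda\Phi^t$ has Lipschitz constant $O(\lambda L^2+\lambda\delta L/r)=o(1)$.
- The term $\lambda\langle u,Y^t\rangle$ has Lipschitz constant $O(\lambda\sqrt k\,(L+rL^2/\delta))=o(1)$.

The last two terms also have magnitude $o(1)$. By (13), $\ell_0(\cdot,D)$ is $(0.4+o(1))$-Lipschitz and $F_0$ is $o(1)$-Lipschitz. The spread of $\ell_0(w,\cdot)$ is at most $0.2+o(1)$. Finally, $F_0(0)-\inf F_0\le4\Lambda T+o(1)\le1$.

**Lemma 7.** *For small $\varepsilon$ and every $w$ with $|z_T|<1/2$, there is a direction $d$ such that $\|d\|\le\sqrt{2L+1}$, $\langle d,w\rangle\le3L$, and*
$$
F_0'(w';d)\le-\lambda/3\qquad\text{whenever }\|w'-w\|\le2\delta .
$$

*Proof.* The remainders in (9) contribute $o(\lambda)$ in total to every derivative of $F_0$ considered below. We distinguish three cases according to the center $w$.

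*Case 1: $\|(-y-\delta)_+\|\ge4\delta$.* Let $d$ be the unit vector along $(-y-\delta)_+$ in the link coordinates. Then $\langle d,w\rangle\le0$. In the ball, the vector $(-y-\delta)_+$ changes by at most half its length, so its norm has derivative at most $-1/2$ along $d$. By (11) and the bound on the increments of $\pi$, the maximum in (14) has derivative $O(\lambda L^2)=o(\Lambda)$. This proves the claim.

*Case 2: some $t$ satisfies $|z_t|\ge1/2$ and $z_t\le3$.* Let $d$ be the coordinate vector of $z_t$. This exit is open throughout the ball, so $\Gamma'=-\Lambda$. By (13), the maximum in (14) has derivative $O(\lambda L)=o(\Lambda)$. This proves the claim.

*Case 3: neither of the above holds.* All links are then at least $-7\delta$ in the ball. Let $t$ be the first stage with $|z_t|<1/2$. All earlier exits exceed $3$ at the center. Hence $\omega_t=1$ throughout the ball, and the other weights vanish.

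For $j\ne j_t$ we have $\langle v_j,v_{j_t}\rangle\le1/4$, and $3\tau/4>2\lambda L\sigma$. By (12), the maximum in (14) is attained at $j_t$. Omitting $t$, we have in a neighborhood of the ball
$$
F_0=\Gamma+\lambda\Phi-\lambda\langle v,Y\rangle+\tau .
$$

*Step 1: Choice of the Direction.* Walk down from the root, using the link values at the center. Turn left if $y_p\le3\delta$, turn right if $y_p\ge10\delta$, and stop otherwise. The walk also ends if it leaves the tree. Let $P$ be the set of visited nodes at which it did not turn right.

Let $d$ have component $1$ in $z$ and in each $y_p$ with $p\in P$. Let it have component $v$ in each gate $g_p$ with $p\in P$ and $\|g_p\|\le3\delta$ at the center. All other components are zero. The bounds on $\|d\|$ and $\langle d,w\rangle$ hold.

Throughout the ball, $\theta_p=0$ at left turns and $\theta_p=1$ at right turns. Thus $\pi_p=1$ at every visited node.

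*Step 2: Bounds Valid Throughout the Ball.* We have $\theta_p'\ge0$. By Lemma 6(2), (8) and (9), we also have $A_p'\le o(1/L)$ for every $p$. Monotonicity and (11) give $\Phi_p'\le o(1)$ for every $p$.

The variation of $\pi$ contributes at most $2L^2\sigma/\delta=o(1)$ to $\langle v,Y\rangle'$. The norm in $\Gamma$ does not increase along $d$. Consequently,
$$
F_0'\le-\Lambda\vartheta+\lambda\Phi'-\lambda\sum_{p:\,d_{g_p}=v}\langle v,\Pi'(g_p;v)\rangle+o(\lambda),\tag{15}
$$
where $\vartheta\ge0$ is the coefficient of the exit in (9).

*Step 3: Descent at Each Point.* Fix $w'$ in the ball. If the exit is open at $w'$, then (15) is at most $-\Lambda+\lambda L+o(\lambda)$, which suffices.

Suppose that the exit is closed. Then $e(g_p)<1$ for all $p$, and every term of the sum in (15) is nonnegative by Lemma 6(3). If $\|g_p\|<3r$ at $w'$ for some $p\in P$, this gate has norm at most $3\delta$ at the center. It therefore occurs in the sum and contributes at least $1/2$. Thus $F_0'\le-\lambda/2+o(\lambda)$.

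It remains to consider $\|g_p\|\ge3r$ for all $p\in P$. Then $s(g_p)=1$ near $w'$ for all these nodes.

We claim that some link in $P$ is open. If the walk stopped at a node, its link is at least $\delta>\nu$. Otherwise the walk left the tree. It made at least one left turn, since a walk with only right turns would give $y_N\ge8\delta$ and open the exit. Let $p$ be its last left turn. By the symmetric numbering, either $p=1$, or $p-1$ is its last right turn. In both cases $E_p=1$, which proves the claim.

Let $p^*$ be the first node of $P$ along the walk whose link is open. Each earlier node $p$ of the walk is of one of two kinds.

- At a right turn, $\Phi_p=A_p+\Phi_{{\rm right}(p)}$ near $w'$.
- At a left turn, $E_p<1$. Every $p'\in\mathcal R(p)$ then has $|y_{p'}|<\delta/2$ and $\|g_{p'}\|<r$, so $A_{p'}=0$ near $w'$. Hence $\Phi_p=A_p+\Phi_{{\rm left}(p)}$ near $w'$.

It follows that $\Phi'\le\Phi_{p^*}'+o(1)$. At $p^*$, the link lies in $[-7\delta,12\delta]$, so $A_{p^*}=14\delta-\tilde y_{p^*}$ near $w'$. By (9), (10) and Step 2, $\Phi_{p^*}'\le-1+o(1)$. Inequality (15) now gives $F_0'\le-\lambda+o(\lambda)$. ∎

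### 4.3 The number of queries

For the lower bound we strengthen the oracle. A query may return the entire germ of $\ell(\cdot,D)$ at the query point. The weights $\mu_j(D)$ of all samples may be given in advance.

**Theorem 8.** *Fix $a\ge1$ and $\alpha\in(0,1]$. There are $c,\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $\varepsilon^a\le\delta\le1/10$, there are $n,M\le\operatorname{poly}(1/\varepsilon)$ such that every randomized algorithm making at most*
$$
c\,\delta^{-2}\varepsilon^{-7}\big/\log^{25}(1/\varepsilon)
$$
*queries fails, with probability at least $4/5$, to return a $(\delta,\varepsilon)$-stationary point on some problem of the form (3) satisfying (A1) and (A2). The loss of this problem is semialgebraic, and all its densities $\mu_j$ take the values $1\pm\alpha$.*

*Proof.*

*Step 1: A Random Problem.* Draw $j_1,\dots,j_T$ independently and uniformly. Let $n=n_0n_1$, with $n_0$ chosen below. Let $V\in\mathbb R^{n\times n_1}$ have columns supported on disjoint blocks of size $n_0$, with independent uniform entries $\pm n_0^{-1/2}$ in these blocks. The columns are orthonormal.

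Let $P_\rho$ be the projection onto the ball of radius $\rho=\varepsilon^{-2}$. Set $x^0=0$ and
$$
\ell(x,D)=\ell_0(V^\top P_\rho x,D)+\tfrac12(\|x\|-\rho/2)_+ .
$$
The bounds following (14) imply (A1) and (A2).

We claim that $x$ is not $(\delta,\varepsilon)$-stationary whenever $w=V^\top P_\rho x$ has $|z_T|<1/2$. If $\|x\|\ge3\rho/4$, the derivative of $F$ along $-x/\|x\|$ is at most $-1/4$ within distance $2\delta$ of $x$, because $F_0$ is $o(1)$-Lipschitz.

Otherwise $P_\rho$ is the identity on that ball. Take $d$ from Lemma 7. The derivative of the added penalty along $Vd$ is at most $O(L/\rho)=o(\lambda)$. Every $g\in\partial_\delta F(x)$ therefore satisfies $\langle g,Vd\rangle\le-\lambda/4$, and so
$$
\|g\|\ge\frac{\varepsilon L}{4\sqrt{2L+1}}>\varepsilon .
$$

*Step 2: A Simulated Oracle.* Condition on the random seed of the algorithm and on the vectors $u$ of all samples. The remaining data of stage $t$ consist of $j_t$, its columns of $V$, and the variables $\zeta_t$ of all samples. These data are independent across stages.

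Let $Q=\lfloor10^{-5}\alpha^2\tau^{-2}\rfloor$, so that $Q<N$. Suppose that the algorithm makes at most $QT/2$ queries. We simulate its oracle in phases $t=1,\dots,T$, using the following rules in phase $t$.

- The column of link $i$ is disclosed just after the $i$th query of the phase is issued.
- The columns of gate $p'$ are disclosed as soon as all links $p$ with $p'\in\mathcal R(p)$ have been disclosed.
- The phase ends when a gate disclosed before the current query exposes $j_t$ at that query. Such a phase is called *short*. Otherwise the phase ends at its $Q$th query.
- When the phase ends, all data of stage $t$ are disclosed.

The simulated answer omits all later stages and sets undisclosed coordinates to zero. Unless the query ends the phase, it also replaces $e$ by $0$ and $s$ by $[\![\|\cdot\|/r-1]\!]$ in stage $t$. Such an answer depends on $j_t$ only through the variable $\zeta_t$ of the queried sample.

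Call a query *regular* if every coordinate of $w$ undisclosed before it has absolute value below $\nu$. We check that the simulated and true germs agree at a regular query, say the $i$th query of phase $t$.

- Since $|z_t|<\nu$, all later stages have weight zero nearby. Their variables $\tilde z$ vanish nearby, and their links do not contribute to $\Gamma$.
- For $p>i$, link $p-1$ and all coordinates in $\mathcal R(p)$ are small. Thus $E_p=0$ and $\tilde y_p=0$ nearby.
- Each previously undisclosed gate has norm below $\sigma/2$ and lies in the right subtree of a small link. Its quantities $s$, $e$ and $\pi$ vanish nearby.
- The functions $E$, $\theta$, $\omega$ and the norm in $\Gamma$ are locally independent of the small coordinates.
- If the phase does not end, no gate exposes $j_t$. Lemma 6(3) justifies the replacement of $s$. Moreover $e=0$ and $E_{\rm exit}=0$ nearby, so $\tilde z_t=0$ nearby.

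In the simulation, undisclosed columns are independent of the history. By Chebyshev's inequality, each undisclosed coordinate has absolute value at least $\nu$ with probability at most $\rho^2/(n_0\nu^2)$. A polynomially large $n_0$ therefore makes all queries and the output regular with probability at least $9/10$. On this event the simulated and actual runs coincide.

*Step 3: Few Phases Are Short.* Condition also on the data of the earlier stages and on the columns of stage $t$. Consider $Q$ queries answered by the rule for an unfinished phase, regardless of exposure. Up to the first exposure, these are the queries of the simulation.

If the variables $\zeta_t$ were symmetric, these queries would be independent of $j_t$. By Lemma 6(1), they would expose $j_t$ with probability at most $2mNQ/M=o(1)$.

Each query inspects at most one new variable $\zeta_t$. For every value of $j_t$, the Kullback–Leibler divergence of its law from the symmetric law is at most $(10\tau/\alpha)^2$. By the chain rule and Pinsker's inequality, the two laws of the query sequence are within total variation distance
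$$
\sqrt{50Q\tau^2/\alpha^2}<0.03 .
$$
Each phase is therefore short with conditional probability at most $1/20$.

To complete all $T$ phases within $QT/2$ queries, at least $T/2$ of them must be short. By Markov's inequality, this has probability at most $1/10$. Together with Step 2, this shows that with probability at least $4/5$ the output satisfies $|z_T|<\nu$. By Step 1, it is then not $(\delta,\varepsilon)$-stationary.

Averaging over $V$ and $j_1,\dots,j_T$ gives a fixed problem with this failure probability. Finally, (8) shows that $QT$ has the stated order. ∎

For $\alpha=1$, each density is supported on half of the population, and (3) is a worst-group risk. For $\alpha=\varkappa/2$ with $\varkappa\in(0,1]$, each density has the form $1+\xi-\mathbb E\xi$ with $0\le\xi\le\varkappa$. The hard ambiguity set is then contained in the mean–semideviation set, so arbitrarily small fixed levels of robustness can produce the full exponents.

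Theorems 4 and 8 together determine the dimension-free query complexity of class (3), with polynomially many reweightings and $\varepsilon^a\le\delta\le1/10$, as $\tilde\Theta(\delta^{-2}\varepsilon^{-7})$.
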